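# Decomposing Symmetries in Singular Neural Network Parameter Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Output-preserving transformations of a two-layer network on $k$ inputs are known to decompose into transformations of $k+1$ hidden units, provided they are supported where $k$ chosen units have independent features. This condition excludes every singular parameter. We ask whether subnetworks of bounded size still suffice on the whole parameter space. We prove that they do for sigmoid, tanh, softplus, SiLU and GELU networks, for their gated variants, and for multi-head attention. The size depends on neither the width nor the values of the inputs. The proof extends the ascending chain condition for symmetric ideals from polynomials to analytic functions definable in an o-minimal structure. The size $k+1$, however, does not survive. For tanh networks with $m$ outputs and linearly independent inputs, the exact size is $\max(m,k)+1$. Without definability there may be no bound: one analytic row-wise activation has, at every width from six on, a symmetry that needs all of the units.

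## 1 Introduction

A data-dependent symmetry changes the parameters of a network while keeping its outputs on a fixed batch (Zhao et al., 2023). Searching for such symmetries is expensive in a wide network, so it matters whether small subnetworks already contain all of them. Zhao, Dehmamy, Walters and Yu (2026, Theorem 4.5) prove a result of this kind for $F_X(U,V)=U\sigma(VX)$ on $k$ inputs. They work on the set $\Omega_B$ where a chosen set $B$ of $k$ units has an invertible feature matrix. There, the endpoint of every compactly supported output-preserving isotopy is a product of maps that change $k+1$ units each.

The rank condition is central to their proof, because it lets the units in $B$ cancel any change made elsewhere. It fails when too many units are inactive or duplicated, as happens when a narrow network is embedded in a wide one. Such parameters organize the plateaus and minima of overparameterized models (Fukumizu and Amari, 2000; Şimşek et al., 2021). Near a point where the Jacobian of $F_X$ drops rank, no set of units can cancel every change, and each added unit creates new singularities. Wider networks could therefore keep acquiring symmetries that no narrower network explains.

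We show that this process stops for the smooth architectures in common use, and that it need not stop for others. Output-preserving vector fields are the relations among the columns of the Jacobian. We prove that these relations are generated in bounded width, and then integrate the generators to obtain an exact finite factorization.

The paper establishes three results:

- A decomposition theorem on the whole parameter space, with no rank condition and a subnetwork size that is uniform over widths and batches (Theorem 4.1).
- An ascending chain condition for definable analytic functions of arbitrarily many units (Theorem 4.3).
- The exact subnetwork size for tanh networks on independent inputs, and examples showing that the hypotheses on the activation cannot be dropped (Theorems 5.1 and 5.2).

## 2 Related Work

**Parameter symmetry and subnetworks.** The closest result is the decomposition theorem of Zhao et al. (2026). We use their class of transformations, with $\Omega_B$ replaced by the full parameter space. Nguyen and Montúfar (2026) describe symmetries and conservation laws through vector fields. Our question is how these fields are generated as the width grows.

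**Factoring diffeomorphisms.** Haller and Teichmann (2003) factor diffeomorphisms near the identity along fibrations whose directions span the tangent bundle. Symmetry fields do not have constant rank, so we instead adapt the construction that Androulidakis and Skandalis (2009) use for singular foliations.

**Finiteness up to symmetry.** Polynomial ideals in infinitely many blocks of variables are finitely generated up to symmetry (Cohen, 1967; Aschenbrenner and Hillar, 2007; Hillar and Sullivant, 2012). Nagel and Römer (2019) prove the version for modules, which gives our infinitesimal statement for a polynomial activation and a fixed batch. Santos and Sturmfels (2003) give a discrete analogue for Markov moves. These results rely on global polynomial division, which is unavailable for general analytic functions, and we know of no earlier analytic version. Our proof borrows the inductive treatment of Higman's lemma (Higman, 1952; de Jongh and Parikh, 1977), the device of absorbing finitely many variables into the base (Draisma, 2019), and the semicontinuity of initial exponents (Bierstone and Milman, 1987).

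## 3 Symmetry on the Whole Parameter Space

This section fixes the class of networks and reduces the decomposition problem to a statement about vector fields.

### 3.1 Networks as Sums of Units

Let $\varphi\colon\mathbb R^d\times\mathbb R^c\to\mathbb R^N$ give the contribution of one unit on a batch $X\in\mathbb R^d$. The network of width $H$ is

$$F_X(\theta)=\sum_{i=1}^H\varphi(X,\theta_i),\qquad \theta\in\Theta_H=(\mathbb R^c)^H.$$

For a two-layer network, $X\in\mathbb R^{n\times k}$, and $\theta_i=(u_i,v_i)$ consists of a column of $U\in\mathbb R^{m\times H}$ and a row of $V\in\mathbb R^{H\times n}$. Its contribution is $u_i\sigma(v_iX)$. Following Zhao et al. (2026), we allow any *row-wise* activation $\sigma\colon\mathbb R^k\to\mathbb R^k$.

By a *symmetry* we mean the endpoint $\phi_1$ of a smooth family of diffeomorphisms $\phi_t$ of $\Theta_H$ with $\phi_0=\mathrm{id}$, $F_X\circ\phi_t=F_X$, and a common compact support. It is *$s$-local* if the family can be chosen to change only a fixed set of at most $s$ units. It then preserves the combined output of those units. As in the earlier theorem, the change may depend on the other parameters.

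A map between Euclidean spaces is *admissible* if it is real analytic and definable in the Pfaffian closure of $\mathbb R_{\mathrm{an}}$ (Speissegger, 1999). Every analytic function given by a finite formula in arithmetic operations, roots, $\exp$, $\log$ and $\operatorname{erf}$ is admissible. Thus $\varphi$ is admissible for all activations named in the abstract, with or without biases and gates. A softmax attention head is also an admissible unit.

### 3.2 Infinitesimal Symmetry

For analytic $\varphi$, let $\mathcal S_{H,X}$ be the sheaf of analytic vector fields $\zeta$ on $\Theta_H$ with $DF_X\,\zeta=0$. An output-preserving field of a subnetwork lifts to the full network by leaving the other units at rest. Let $\mathcal S^s_{H,X}$ be the subsheaf generated, with analytic coefficients, by lifts from subnetworks of at most $s$ units.

**Proposition 3.1 (From fields to finite transformations).** *If $\mathcal S_{H,X}=\mathcal S^s_{H,X}$ on an open set $O$, then every symmetry whose isotopy is supported in $O$ is a finite composition of $s$-local symmetries.*

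*Proof sketch.* Choose finitely many lifted generators and compose their flows. An ordinary differential equation selects point-dependent flow times that track the given isotopy. The matrix inverted in this equation is close to the identity even where the generators are linearly dependent. Appendix A gives the proof.

## 4 Building Symmetry from Bounded Subnetworks

We now state the main result and the finiteness theorem behind it.

### 4.1 A bound independent of width and data

**Theorem 4.1 (Decomposition without a rank condition).** *For every admissible $\varphi$ there is an integer $s$ such that, for every width $H$ and every batch $X$:*

1. *$\mathcal S_{H,X}=\mathcal S^s_{H,X}$ on all of $\Theta_H$;*
2. *every symmetry of $F_X$ is a finite composition of $s$-local symmetries.*

For two-layer networks, $s$ depends only on $\sigma,m,n,k$. Neither the parameters nor the batch need be generic. No linear readout is needed either, and for multi-head attention the factors change at most $s$ heads.

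Any analytic function restricted to a bounded box is definable, which gives the following variant.

**Corollary 4.2 (Arbitrary analytic units).** *For every analytic $\varphi$ and $R>0$ there is an $s$ with the following property. At every width and for every $X\in(-R,R)^d$, each symmetry whose isotopy is supported in $(-R,R)^{cH}$ is a finite composition of $s$-local symmetries.*

### 4.2 Why the bound exists

A *copy* of a function $f$ on $\Theta_h$ is a function $f(\theta_{i_1},\dots,\theta_{i_h})$ on some $\Theta_H$, where $i_1<\dots<i_h$.

**Theorem 4.3 (Analytic finiteness up to symmetry).** *Let $f_1,f_2,\dots$ be admissible scalar functions, with $f_j$ defined on $\Theta_{H_j}$. There is a $J$ such that every $f_j$ is, near every point, a linear combination of copies of $f_1,\dots,f_J$ with analytic coefficients.*

*Proof sketch.* Suppose $f_1\ne0$. Only points where all copies of $f_1$ vanish need attention. At such a point, scan the units from left to right and try to select arguments on which $f_1$ is nonzero. The scan must fail, and every skipped unit lies in a lower-dimensional set determined by the selected ones. Taylor expansion along these sets trades dimensions for integer exponents. A well-founded induction handles dimensions and exponents together.

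Appendix C proves a more general statement, along with a generic flatness result that holds for all widths at once. Appendix D applies the first to the chain $\mathcal S^1\subseteq\mathcal S^2\subseteq\cdots$ and uses the second to make the bound uniform in $X$.

## 5 How Large the Subnetworks Must Be

The next two results show that singular parameters change the answer. Both are proved in Appendix E.

### 5.1 Tanh networks on independent inputs

**Theorem 5.1 (An exact size).** *Let $\sigma=\tanh$ act element-wise, and let $X\in\mathbb R^{n\times k}$ have rank $k$. The least $s$ for which all symmetries at all widths are compositions of $s$-local ones is $\max(m,k)+1$.*

Hence the bound $k+1$ fails as soon as the output dimension exceeds the batch size. The obstruction sits where all features vanish. There, the features of a set of units can start to change only if their outgoing weights are linearly dependent.

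### 5.2 Symmetries that need every unit

Call a parameter in $\Theta_H$ *collective* if some symmetry moves it, while every $(H-1)$-local symmetry fixes it. A symmetry that moves a collective parameter has no decomposition into proper subnetworks.

**Theorem 5.2 (No bound from dimensions alone).** *Let $(m,n,k)=(1,2,4)$ and $X=[I_2\ \ 0]$.*

1. *For each $H\ge6$, some polynomial row-wise activation has a collective parameter at width $H$.*
2. *One analytic row-wise activation has a collective parameter at every width $H\ge6$.*
3. *One smooth row-wise activation has a collective parameter at every width $H\ge6$, with all entries bounded independently of $H$.*

Part 1 shows that $s$ must depend on the activation. Part 2 shows that definability cannot be removed from Theorem 4.1. Part 3 shows that smoothness cannot replace analyticity in Corollary 4.2. In all three examples, five units suffice on $\Omega_B$.

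## 6 Discussion

For standard smooth units, there is a width beyond which a layer gains no new generators of its symmetries, even at singular parameters. On the regular domain this follows from inverting a feature matrix. On the whole space it depends on the tameness of the activation.

The proof of Theorem 4.1 gives no numerical value of $s$. We determine the value only in the setting of Theorem 5.1, and its growth for dependent inputs remains open. We also do not know whether the examples in Theorem 5.2 can be made element-wise, or what the right statement is for ReLU networks.

## References

- I. Androulidakis and G. Skandalis. The holonomy groupoid of a singular foliation. *J. Reine Angew. Math.* 626, 2009.
- M. Aschenbrenner and C. Hillar. Finite generation of symmetric ideals. *Trans. AMS* 359, 2007.
- E. Bierstone and P. Milman. Relations among analytic functions I, II. *Ann. Inst. Fourier* 37, 1987.
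- D. Buchsbaum and D. Rim. A generalized Koszul complex II. *Trans. AMS* 111, 1964.
- D. E. Cohen. On the laws of a metabelian variety. *J. Algebra* 5, 1967.
- D. de Jongh and R. Parikh. Well-partial orderings and hierarchies. *Indag. Math.* 39, 1977.
- N. Dershowitz and Z. Manna. Proving termination with multiset orderings. *Comm. ACM* 22, 1979.
- J. Draisma. Topological Noetherianity of polynomial functors. *J. AMS* 32, 2019.
- L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge, 1998.
- K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13, 2000.
- S. Haller and J. Teichmann. Smooth perfectness through decomposition of diffeomorphisms into fiber preserving ones. *Ann. Global Anal. Geom.* 23, 2003.
- G. Higman. Ordering by divisibility in abstract algebras. *Proc. London Math. Soc.* (3) 2, 1952.
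- C. Hillar and S. Sullivant. Finite Gröbner bases in infinite dimensional polynomial rings and applications. *Adv. Math.* 229, 2012.
- J.-M. Lion and P. Speissegger. Analytic stratification in the Pfaffian closure of an o-minimal structure. *Duke Math. J.* 103, 2000.
- B. Malgrange. *Ideals of Differentiable Functions.* Oxford, 1966.
- U. Nagel and T. Römer. FI- and OI-modules with varying coefficients. *J. Algebra* 535, 2019.
- K. Nguyen and G. Montúfar. On parameter symmetries and conservation laws in gradient flow. arXiv:2609.34549, 2026.
- F. Santos and B. Sturmfels. Higher Lawrence configurations. *J. Combin. Theory A* 103, 2003.
- B. Şimşek et al. Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances. *ICML*, 2021.
- P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508, 1999.
- B. Zhao, I. Ganev, R. Walters, R. Yu and N. Dehmamy. Symmetries, flat minima, and the conserved quantities of gradient flow. *ICLR*, 2023.
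- B. Zhao, N. Dehmamy, R. Walters and R. Yu. Discovering symmetries in neural network parameter spaces. arXiv:2609.33527, 2026.

# Appendix

Throughout, $\mathcal O$ is the sheaf of real analytic functions and $\mathfrak m$ is the maximal ideal at the point under discussion. We use two classical facts freely. By Oka's theorem, kernels of analytic matrices and finite intersections of coherent subsheaves of $\mathcal O^N$ are coherent, that is, locally finitely generated. By Krull's theorem, every submodule of a finitely generated $\mathcal O_\theta$-module is $\mathfrak m$-adically closed.

## A From Vector Fields to Finite Transformations

*Proof of Proposition 3.1.* Let $\eta_t$ be the time-dependent field generating the isotopy, and let $K\subset O$ be a compact set containing its support. After reparametrizing time, $\eta_t$ extends smoothly by zero to all $t\in\mathbb R$.

By coherence, each point of $K$ has a neighborhood on which finitely many lifted fields generate all stalks of $\mathcal S_{H,X}$. Multiply these fields by cutoffs and pass to a finite cover. This gives compactly supported output-preserving fields $\zeta_1,\dots,\zeta_L$, each changing at most $s$ units. At each point of an open set $O'\supset K$, some of them are analytic and generate the stalk.

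The ring of smooth germs is flat over the ring of analytic germs (Malgrange, 1966, Chapter VI). Hence smooth relations among analytic columns are generated by analytic relations, also in the presence of extra variables. A partition of unity gives:

$(*)$ Every smooth family of output-preserving fields, indexed by a Euclidean parameter, is on $O'$ a combination of the $\zeta_j$ with coefficients smooth in the point and the parameter.

In particular, $\eta_t=\sum_jb_j(t,\cdot)\zeta_j$. Multiplying by a cutoff equal to one on $K$, we may assume that $b$ is supported in a compact set $K'\subset O'$.

For $a\in\mathbb R^L$, put

$$P_j(a,\theta)=e^{a_j\zeta_j}\circ\cdots\circ e^{a_1\zeta_1}(\theta),\qquad P_0(a,\theta)=\theta.$$

The derivative $\partial_{a_j}P_L$ is the value at $P_L$ of the pushforward of $\zeta_j$ by the later flows. This pushforward preserves the output and equals $\zeta_j$ when $a=0$. By $(*)$, whenever $P_L\in O'$,

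$$\partial_{a_j}P_L=\sum_lA_{lj}(a,P_L)\,\zeta_l(P_L)$$

for a smooth matrix $A$. Replacing $A(a,\cdot)$ by $A(a,\cdot)-A(0,\cdot)+I$ preserves this identity. So we may assume $A(0,\cdot)=I$, and then $A(a,\cdot)$ is invertible near $K'$ for small $a$.

For each $\theta$, solve

$$\dot a=A\bigl(a,P_L(a,\theta)\bigr)^{-1}\,b\bigl(t,P_L(a,\theta)\bigr),\qquad a(t_0)=0,$$

where the right side is zero when $P_L\notin K'$. For small $a$ the right side is smooth and vanishes for $\theta$ outside a compact set. The solution $a(t,\theta)$ therefore exists on a time interval whose length is independent of $t_0$ and $\theta$. The curve $P_L(a(t,\theta),\theta)$ has velocity $\eta_t$, so it equals $\phi_t\phi_{t_0}^{-1}(\theta)$.

After shortening the interval uniformly, the maps $Q_j^t(\theta)=P_j(a(t,\theta),\theta)$ are compactly supported and $C^1$-close to the identity. They are therefore diffeomorphisms. Each $Q_j^t\circ(Q_{j-1}^t)^{-1}$ moves points along trajectories of $\zeta_j$, so it is an $s$-local symmetry. The product of these maps is $\phi_t\phi_{t_0}^{-1}$. Finitely many time intervals cover $[0,1]$. ∎

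## B Tame Sheaves and Leading Coefficients

This section sets up the class of sheaves on which the induction runs.

### B.1 Definable sets

The Pfaffian closure of $\mathbb R_{\mathrm{an}}$ is o-minimal (Speissegger, 1999) and has analytic cell decomposition (Lion and Speissegger, 2000). We need these consequences (van den Dries, 1998, Chapters 3 and 4).

- **(D1)** Sets described by first-order formulas in definable sets are definable. So are derivatives of definable functions.
- **(D2)** A definable set is a finite union of analytic cells. Each cell is definably and analytically diffeomorphic to a Euclidean space, and its nowhere dense definable subsets have smaller dimension.
- **(D3)** For definable $Z\subseteq T\times\mathbb R^c$, there is a finite partition of $T$ into cells with the following property. Over each cell, $Z$ is a finite union of images of definable analytic maps $(\tau,y)\mapsto(\tau,\psi(\tau,y))$, where $y\in\mathbb R^{c'}$ and $c'$ is at most the fiber dimension. The property persists when the partition is refined.
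- **(D4)** If a definable set has full-dimensional fibers over a full-dimensional set, then it is full-dimensional.

### B.2 Tame sheaves

Call a coherent subsheaf $\mathcal M\subseteq\mathcal O^N$ on a Euclidean space *tame* if, for every $q$, the set of pairs $(\theta,\ f\bmod\mathfrak m^q)$ with $f\in\mathcal M_\theta$ is definable.

By (D1), a sheaf generated by finitely many admissible sections is tame. Sums, coordinate projections and pullbacks under admissible maps preserve tameness, because their jets are computed from jets of the same order by finite-dimensional linear algebra. Here a pullback means the subsheaf generated by the pulled-back sections.

**Lemma B.1.** *The intersection of two tame sheaves is tame. So is the kernel of an admissible matrix.*

*Proof.* We first show that every tame $\mathcal M$ has a constant $\rho$ with

$$\mathcal M_\theta\cap\mathfrak m^{q+\rho}\mathcal O^N_\theta\subseteq\mathfrak m^q\mathcal M_\theta\qquad\text{for all }\theta\text{ and }q.\tag{1}$$

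Order the vector monomials by degree and then lexicographically. Let $\Delta_\theta$ be the set of least monomials in the Taylor expansions of nonzero elements of $\mathcal M_\theta$. Let $r_j(\theta)$ count the members of $\Delta_\theta$ among the first $j$ monomials. This is the dimension of the projection of $\mathcal M_\theta$ to the first $j$ Taylor coefficients. It is definable by tameness, and it is locally the rank of an analytic matrix by coherence.

On a cell $C$, which is connected, each $r_j$ therefore attains its maximum on a dense open set. By Baire's theorem, all $r_j$ are maximal at some $\theta_0\in C$. By Dickson's lemma, $\Delta_{\theta_0}$ is generated by its members among the first $j_0$ monomials, for some $j_0$. Wherever $r_1,\dots,r_{j_0}$ are maximal we have $\Delta_\theta\supseteq\Delta_{\theta_0}$, and maximality of every $r_j(\theta_0)$ forces equality. The rest of $C$ is definable and has smaller dimension. Induction on dimension shows that only finitely many sets $\Delta_\theta$ occur.

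Let $\rho$ bound the degrees of their generators. The terms of an element on the left of (1) can be cancelled in order, using elements of $\mathcal M_\theta$ multiplied by monomials of degree at least $q$. Krull's theorem gives (1).

Now apply (1) to $\mathcal M+\mathcal N$. If $f\in\mathcal M_\theta$ and $g\in\mathcal N_\theta$ agree modulo $\mathfrak m^{q+\rho}$, then $f-g=f'+g'$ with $f'\in\mathfrak m^q\mathcal M_\theta$ and $g'\in\mathfrak m^q\mathcal N_\theta$. The element $f-f'=g+g'$ lies in the intersection and agrees with $f$ modulo $\mathfrak m^q$. So the jets of the intersection are exactly the truncations of common jets modulo $\mathfrak m^{q+\rho}$, and they form a definable set.

For a kernel, intersect the graph of the matrix with the first summand and project. ∎

### B.3 Leading coefficients

Let $\mathcal I$ be a tame ideal sheaf, and let $\Psi(z,\xi)$ be an admissible submersion into its domain, with $\xi\in\mathbb R^l$. Expand germs at $(z,0)$ in powers of $\xi$, ordered by degree and then lexicographically. For $\nu\in\mathbb N^l$, let $\operatorname{lc}_\nu(\Psi^*\mathcal I)$ consist of the coefficients of $\xi^\nu$ in those elements of $\Psi^*\mathcal I$ whose earlier coefficients vanish. It is an ideal sheaf in the variables $z$.

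For an analytic map $\beta$ to $\mathbb R^b$, call an $\mathcal O_\theta$-module *regular for $\beta$* if the first Koszul homology of the components of $\beta-\beta(\theta)$ on it vanishes. This property is preserved by extensions of modules.

**Lemma B.2.** *Each $\operatorname{lc}_\nu(\Psi^*\mathcal I)$ is tame. Moreover, let $\theta=\Psi(z,0)$.*

1. *If $\mathcal I\subseteq\mathcal J$ have the same leading coefficient ideals at $z$ for all $\nu$, then $\mathcal I_\theta=\mathcal J_\theta$.*
2. *If every $\mathcal O_z/\operatorname{lc}_\nu(\Psi^*\mathcal I)_z$ is regular for $\beta\circ\Psi(\cdot,0)$, then $\mathcal O_\theta/\mathcal I_\theta$ is regular for $\beta$.*

*Proof.* List the coefficients, up to $\xi^\nu$, of the elements of $\Psi^*\mathcal I$. These lists form a sheaf in $z$. It is locally generated by the lists of the finitely many $\xi^\alpha f_j$ with $|\alpha|\le|\nu|$, where the $f_j$ are local generators of $\Psi^*\mathcal I$. Its jets are linear images of jets of $\Psi^*\mathcal I$, so it is tame. Intersecting with the last coordinate summand proves the first claim, by Lemma B.1.

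Put $E=\mathcal O_{(z,0)}/(\Psi^*\mathcal I)_{(z,0)}$. The monomial order gives $E/(\xi)^qE$ a finite filtration with quotients $\mathcal O_z/\operatorname{lc}_\nu(\Psi^*\mathcal I)_z$, for $|\nu|<q$. The variables $\xi$ act as zero on these quotients.

In case 1, the two pulled-back ideals therefore agree modulo $(\xi)^q$ for all $q$, so they are equal by Krull's theorem. In case 2, every $E/(\xi)^qE$ is regular for $\beta\circ\Psi$. Each Koszul 1-cycle of $E$ is then a boundary modulo every $(\xi)^q$, and hence a boundary. Both conclusions descend to $\theta$, because a submersion induces a faithfully flat map of local rings. ∎

## C Analytic Finiteness up to Symmetry

The induction splits sequences of units into segments and attaches Taylor exponents to them. We first introduce a setting that is closed under both operations.

### C.1 Frames and ideals

A *type* is a pair $(c,e)$ of nonnegative integers. It describes an object with a position in $\mathbb R^c$ and a label in $\mathbb N^e$. An *alphabet* is a finite set of *sorts*, each with a type. A *frame* consists of a base type $(c_0,e_0)$ and a finite list of alphabets.

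A *word* $w$ consists of a base label in $\mathbb N^{e_0}$ and one finite string for each alphabet. Each letter of a string has a sort from that alphabet and a label of the corresponding size. The space $\mathbb R^w$ is the product of the base $\mathbb R^{c_0}$ and one position space for each letter.

An *embedding* $w_1\to w_2$ injects each string into the corresponding string, preserving order and sorts. It must weakly increase every label coordinate, including those of the base. It induces a coordinate projection $\pi\colon\mathbb R^{w_2}\to\mathbb R^{w_1}$. An *ideal on the frame* is a family of tame ideal sheaves $\mathcal I_w$ on $\mathbb R^w$ with $\pi^*\mathcal I_{w_1}\subseteq\mathcal I_{w_2}$ for every embedding.

**Theorem C.1.** *The following hold on every frame.*

1. *Every ascending chain of ideals is eventually constant.*
2. *Let $\mathcal I$ be an ideal and let $\beta\colon\mathbb R^{c_0}\to\mathbb R^b$ be admissible. There is a definable $Y\subset\mathbb R^b$ of dimension less than $b$ such that $\mathcal O_\theta/\mathcal I_{w,\theta}$ is regular for $\beta$, for every $w$ and every $\theta\in\mathbb R^w$ whose base coordinate $t$ has $\beta(t)\notin Y$.*

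Theorem 4.3 is part 1 for a trivial base and a single sort of type $(c,0)$, applied to the ideals generated by the copies of $f_1,\dots,f_j$.

The proof is by induction on a rank. Order types lexicographically. Finite multisets from a well-ordered set are well ordered, and replacing one element by finitely many smaller ones decreases the multiset (Dershowitz and Manna, 1979). The rank of an alphabet is the multiset of its types. The rank of a frame is the pair consisting of the multiset of its alphabet ranks and its base type, compared in that order.

### C.2 Covering the zeros by smaller frames

A *chart* of a frame $\mathcal F$ is a second frame $\mathcal F'$ together with a triple $(w,\Psi,\nu)$ for each of its words $w'$. Here $w$ is a word of $\mathcal F$, the map $\Psi\colon\mathbb R^{w'}\times\mathbb R^l\to\mathbb R^w$ is an admissible submersion, and $\nu\in\mathbb N^l$. We impose two conditions.

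- The base coordinate of $\Psi(z,0)$ is one fixed admissible function of the base coordinate of $z$.
- Each embedding $w_1'\to w_2'$ comes with an embedding $w_1\to w_2$ and an order-preserving inclusion of the $\xi$-variables. Under these, $\nu$ weakly increases and the projections commute with the maps $\Psi$.

The chart *covers* $(w,\theta)$ if there are $\Psi$ and $z$ with $\Psi(z,0)=\theta$ such that the triple $(w,\Psi,\nu)$ occurs for every $\nu$.

An ideal $\mathcal I$ on $\mathcal F$ induces an ideal on $\mathcal F'$ by

$$\mathcal I'_{w'}=\operatorname{lc}_\nu(\Psi^*\mathcal I_w).\tag{2}$$

Indeed, these sheaves are tame by Lemma B.2. Pulling a germ back along an embedding preserves its least $\xi$-monomial, since the order of the variables is preserved. Multiplication by a monomial then raises the exponent to the required one without changing the coefficient.

**Lemma C.2.** *If $\mathcal I$ is a nonzero ideal on $\mathcal F$, then finitely many charts of smaller rank cover all pairs $(w,\theta)$ with $\mathcal I_{w,\theta}\ne\mathcal O_\theta$.*

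*Proof.* List the alphabets in order of nondecreasing rank. Choose $w_0$ with $\mathcal I_{w_0}\ne0$. Its zero set $Z$ is definable by tameness. It has empty interior, because a nonzero coherent ideal on a connected manifold has nonzero stalks everywhere.

Let $a_1,\dots,a_r$ be the letters of $w_0$, read string by string, and let $a_j$ have type $(c_j,e_j)$. For $0\le j\le r$, let $Z_j$ be the set of $(t,x_1,\dots,x_j)$ over which the fiber of $Z$ is full-dimensional. Thus $Z_r=Z$. By (D4), $\dim Z_0<c_0$, and the fiber of $Z_j$ over any point outside $Z_{j-1}$ has dimension less than $c_j$. A set of negative dimension is empty.

Consider a pair $(w,\theta)$ as in the statement, with base coordinate $t$. Every embedding $w_0\to w$ projects $\theta$ into $Z$.

*Case 1: the base is constrained.* Suppose some coordinate of the base label of $w$ is smaller than that of $w_0$. Freezing this coordinate at each of its finitely many possible values gives charts with base type $(c_0,e_0-1)$ and no $\xi$-variables.

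Suppose instead that $t\in Z_0$. For each cell of $Z_0$, take a parametrization $\kappa$ by $\mathbb R^{c'}$ and write $t=\kappa(z)+\xi$. Append the exponents of $\xi$ to the base label. This gives charts with base type $(c',e_0+c_0)$, where $c'<c_0$.

In both situations the alphabets are unchanged and the rank decreases.

*Case 2: all other pairs.* Select marked letters $i_1,i_2,\dots$ of $w$ greedily. The letter $i_j$ is the first letter after the previous marks that lies in the string corresponding to $a_j$, has the sort of $a_j$, has a label at least that of $a_j$ in every coordinate, and satisfies

$$(t,\theta_{i_1},\dots,\theta_{i_j})\notin Z_j.$$

If all $r$ marks existed, they would give an embedding that projects $\theta$ outside $Z$. So the search fails at some step $p\le r$.

The $p-1$ marks cut the strings into segments, possibly empty. For $j<p$, call the segment immediately before $i_j$ in its string *scanned for $a_j$*. Call the last segment of the string corresponding to $a_p$ *scanned for $a_p$*. Each string has at most one unscanned segment, and the string corresponding to $a_p$ has none.

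In a segment scanned for $a_j$, every letter with the sort of $a_j$ satisfies at least one of two constraints:

- (a) one of its label coordinates is smaller than that of $a_j$;
- (b) its position lies in the fiber of $Z_j$ over $(t,\theta_{i_1},\dots,\theta_{i_{j-1}})$, which has dimension less than $c_j$.

Let $T$ be the definable set of tuples $\tau=(t,x_1,\dots,x_{p-1})$ whose initial parts avoid $Z_0,\dots,Z_{p-1}$. By (D3), partition $T$ into cells over which, for each $j\le p$, the fibers in (b) are covered by finitely many maps $y\mapsto\psi(\tau,y)$, with $y\in\mathbb R^{c'}$ and $c'<c_j$. For each cell, with parametrization $\kappa$, define a chart as follows.

- The new base is the domain of $\kappa$, with coordinate $z_0$. The old base coordinate and the positions of the marks are given by $\kappa(z_0)+\xi$. The new base label records the old base label, the labels of the marks, and the exponents of these $\xi$-variables.
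- There is one string for each segment. An unscanned segment keeps its alphabet.
- In a segment scanned for $a_j$, the sort of $a_j$ is replaced by finitely many new sorts. For (a), there is a sort of type $(c_j,e_j-1)$ for each choice of a frozen label coordinate and its value. For (b), there is a sort of type $(c',e_j+c_j)$ for each $\psi$. A letter of this last kind has old position $\psi(\kappa(z_0),y)+\xi$, with its own $c_j$ variables $\xi$, whose exponents are appended to its label.
- All other positions and labels are copied.

Concatenating the segments and marks recovers a word of $\mathcal F$, and embeddings of new words give embeddings of old ones. Order the $\xi$-variables with those of the base first, followed by those of the letters in reading order. The map $\Psi$ is a submersion, since each old coordinate is either copied or has its own $\xi$-variable added. It commutes with projections, since the old position of a letter depends only on that letter and the new base. We have thus defined finitely many charts, and they cover all pairs in Case 2.

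It remains to compare ranks. The alphabet of a scanned segment has smaller rank than the alphabet it came from. That alphabet has rank at most that of the alphabet of $a_p$, by the order chosen at the start. So the new multiset is obtained by deleting the alphabet of $a_p$ and inserting finitely many alphabets of strictly smaller rank. ∎

### C.3 Proof of Theorem C.1

Assume both parts for all frames of smaller rank.

For part 1, a chain of zero ideals is constant, so we may discard initial terms and assume that the first ideal is nonzero. Apply Lemma C.2 to it. In each of the finitely many charts, the induced chain (2) is eventually constant. Choose an index beyond which all of them are constant. By Lemma B.2(1), the original chain is constant beyond that index at every covered pair. At the remaining pairs it is the unit ideal from the start.

For part 2, suppose first that $\mathcal I=0$. Take $Y$ to be the set of critical values of $\beta$, which is definable and has empty interior by Sard's theorem. Over its complement, the components of $\beta-\beta(t)$ are part of a coordinate system, so $\mathcal O_\theta$ is regular for $\beta$.

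If $\mathcal I\ne0$, apply the induction hypothesis in each chart of Lemma C.2, with $\beta$ composed with the map between the bases. Let $Y$ be the union of the exceptional sets. Lemma B.2(2) handles the covered pairs, and at all other pairs the quotient is zero. ∎

## D Proof of the Decomposition Theorem

*Proof of Theorem 4.1.* Part 2 follows from part 1 and Proposition 3.1. We prove that part 1 holds with a single $s$ on every definable set of batches, by induction on its dimension. By (D2), it suffices to treat a cell, parametrized as $X(y)$ with $y\in\mathbb R^b$.

On $\mathbb R^b\times\Theta_H$, let $J_H=D_\theta F_{X(y)}$ and $\mathcal K_H=\ker J_H$. Let $\mathcal K_H^s$ be the subsheaf generated by the lifts of $\mathcal K_h$, $h\le s$, along all increasing selections of $h$ units. These sheaves are tame by Lemma B.1, and $\mathcal K_H^s=\mathcal K_H$ for $s\ge H$.

*Step 1: a bound for the family.* Order the components of a field by unit $i$, and then by coordinate $a\le c$. Let $\mathcal I^s_{H,i,a}$ be the ideal of $(i,a)$-components of those elements of $\mathcal K_H^s$ whose earlier components vanish. It is tame by Lemma B.1.

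For fixed $a$ and $s$, these sheaves form an ideal on a frame. Its base is $\mathbb R^b\times\mathbb R^c$, holding $y$ and the parameters of unit $i$. Its two strings hold the units before and after $i$, and there are no labels. Compatibility with embeddings holds because lifting only inserts zero components.

By Theorem C.1(1), these $c$ chains are all constant from some index $s$ on. Two nested submodules with the same component ideals are equal, as one sees by cancelling components in order. Hence $\mathcal K_H=\mathcal K_H^s$ for every $H$.

*Step 2: restriction to one batch.* Let $\mathcal Q_H=\mathcal O^N/\operatorname{im}J_H$. It has a filtration with quotients $\mathcal O/\mathcal J_{H,a}$, for $a\le N$. Here $\mathcal J_{H,a}$ consists of the $a$th components of elements of $\operatorname{im}J_H$ whose earlier components vanish. For each $a$, these sheaves form an ideal on the frame with base $\mathbb R^b$ and one string of units.

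Apply Theorem C.1(2) with $\beta=\mathrm{id}$. It gives a definable set $Y$ of dimension less than $b$, independent of $H$, outside which every stalk of $\mathcal Q_H$ is regular for $\beta$. For $y_0\notin Y$, this says that

$$\operatorname{Tor}_1\bigl(\mathcal Q_H,\ \mathcal O/(y-y_0)\bigr)=0$$

at all points $(y_0,\theta)$. The sequence $\mathcal K_H\to\mathcal O^{cH}\to\mathcal O^N$ therefore stays exact after setting $y=y_0$. So every germ in $\mathcal S_{H,X(y_0)}$ extends to a germ in $\mathcal K_H$. By Step 1, the extension is a combination of lifts from at most $s$ units. Restricting to $y=y_0$ gives $\mathcal S_{H,X(y_0)}=\mathcal S^s_{H,X(y_0)}$.

The batches $X(y)$ with $y\in Y$ form a definable set of smaller dimension, which is empty when $b=0$. The induction hypothesis gives a bound on that set, and we take the larger of the two bounds. ∎

*Proof of Corollary 4.2.* Substitute $x\mapsto Rx/\sqrt{1+x^2}$ in every coordinate of $X$ and $\theta_i$. This turns $\varphi$ into an admissible map. Theorem 4.1(1) then gives $\mathcal S_{H,X}=\mathcal S^s_{H,X}$ on $(-R,R)^{cH}$, and Proposition 3.1 applies. ∎

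## E Proofs of the Size Results

### E.1 Tanh networks

*Proof of Theorem 5.1.* Since $X$ has rank $k$, each unit has analytic coordinates consisting of $u_i$, its feature row $z_i=\tanh(v_iX)$, and $n-k$ coordinates that do not affect the output. The last directions are generated by single units. In the others, $F_X=UZ$, and a field preserves the output exactly when

$$\dot UZ+U\dot Z=0.\tag{3}$$

*Upper bound.* Polynomial solutions of (3) are the 1-cycles in the tensor product over $\mathbb R$ of the two-term complexes

$$\mathbb R[U]^H\xrightarrow{\,U\,}\mathbb R[U]^m,\qquad \mathbb R[Z]^H\xrightarrow{\,Z^\top}\mathbb R[Z]^k.$$

By the Künneth formula they are generated by three families:

- the boundaries $(-UM,MZ)$, which are generated by fields on at most two units;
- the fields with $\dot U=0$ and $U\dot Z=0$;
- the fields with $\dot Z=0$ and $\dot UZ=0$.

The kernel of an $r\times H$ matrix of indeterminates is generated by the Cramer relations among $r+1$ columns (Buchsbaum and Rim, 1964). The last two families are thus generated on $m+1$ and $k+1$ units, respectively. Analytic germs are flat over polynomials, so the same fields generate $\mathcal S_{H,X}$. Proposition 3.1 gives the upper bound.

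*Lower bound.* Suppose $m\ge k$ and take $H=m+1$. On $\{Z=0\}$, a smooth solution of (3) that changes only a set $B$ of at most $m$ units satisfies $U_B\dot Z_B=0$. The columns of $U_B$ are independent on a dense set, so $\dot Z=0$ on all of $\{Z=0\}$. Every $m$-local symmetry therefore preserves this submanifold.

Now put the Cramer relation of $U$ in the first column of $\dot Z$, and set all other components to zero. This solves (3) and is not tangent to $\{Z=0\}$ where $U$ has rank $m$. After a cutoff, its flow gives a symmetry that does not preserve $\{Z=0\}$.

If $k>m$, take $H=k+1$ and exchange the roles of $U$ and $Z^\top$. ∎

### E.2 Collective parameters

*Proof of Theorem 5.2.* With $X=[I_2\ \ 0]$, a row-wise activation can realize any feature map

$$\sigma(vX)=\bigl(1,\kappa(v),h(v)\bigr),\qquad \kappa\colon\mathbb R^2\to\mathbb R^2,\quad h\colon\mathbb R^2\to\mathbb R.$$

Fix $H\ge6$ and put $D=H-3$. Homogeneous polynomials of degree $D$ in two variables form a space of dimension $H-2$. Choose $q_1,\dots,q_H$ in this space so that any $H-1$ of them are affinely independent. Choose distinct points $p_1,\dots,p_H\in\mathbb R^2$. Suppose that $\kappa$ and $h$ are analytic near these points, with

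$$\kappa(p_i+x)=x+O(|x|^{D+1}),\qquad h(p_i+x)=\tfrac12|x|^2-q_i(x)+O(|x|^{D+1}).\tag{4}$$

We claim that the parameter $\theta^*$ with $u_i=1$ and $v_i=p_i$ is collective.

*Local equations.* Near $\theta^*$, put $x_i=\kappa(v_i)$ and $y_i=u_ix_i$, and write $h(v_i)=h_i(x_i)$. Then

$$F_X=\Bigl(\sum_iu_i,\ \sum_iy_i,\ \sum_iu_ih_i(y_i/u_i)\Bigr).$$

Let $\lambda_i=\nabla h_i(x_i)$. Both $(u_i,y_i)_i$ and $(u_i,\lambda_i)_i$ are local coordinate systems. Since $D\ge3$, the local Legendre transform $g_i(\lambda_i)=\lambda_i\cdot x_i-h_i(x_i)$ satisfies

$$g_i(\lambda)=\tfrac12|\lambda|^2+q_i(\lambda)+O(|\lambda|^{D+1}).$$

A field preserves the output exactly when

$$\sum_i\dot u_i=0,\qquad\sum_i\dot y_i=0,\qquad\sum_i\lambda_i\cdot\dot y_i=\sum_ig_i(\lambda_i)\,\dot u_i.\tag{5}$$

*Proper subnetworks fix $\theta^*$.* Take a smooth solution of (5) and set every $u_i=1$. The terms linear in the $\lambda_i$ in the last equation give $\dot y_i(\theta^*)=0$. Next set every $\lambda_i=\lambda$. By the first two equations, the last one becomes

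$$\sum_i\bigl(q_i(\lambda)+O(|\lambda|^{D+1})\bigr)\dot u_i=0.$$

Its terms of degree $D$ give $\sum_i\dot u_i(\theta^*)\,q_i=0$. So the numbers $\dot u_i(\theta^*)$ form an affine relation among the $q_i$. If one unit is at rest, they all vanish. Every output-preserving field that changes at most $H-1$ units thus vanishes at $\theta^*$, and every $(H-1)$-local symmetry fixes $\theta^*$.

*The full network moves $\theta^*$.* The leading forms of $g_i-g_1$, for $2\le i\le H-1$, are a basis of the forms of degree $D$. By Nakayama's lemma these germs generate $\mathfrak m^D$, which contains $g_H-g_1$. Hence there are analytic germs $\alpha_i(\lambda)$ with

$$\alpha_H=1,\qquad\sum_i\alpha_i=0,\qquad\sum_i\alpha_ig_i=0.$$

For $i\ge2$, write $g_i(\lambda_i)-g_i(\lambda_1)=(\lambda_i-\lambda_1)\cdot r_i$ with $r_i$ analytic. Define

$$\dot u_i=\alpha_i(\lambda_1),\qquad \dot y_i=\alpha_i(\lambda_1)\,r_i\quad(i\ge2),\qquad \dot y_1=-\sum_{i\ge2}\dot y_i.$$

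The first two equations of (5) hold, and

$$\sum_i\lambda_i\cdot\dot y_i=\sum_i\bigl(g_i(\lambda_i)-g_i(\lambda_1)\bigr)\alpha_i(\lambda_1)=\sum_ig_i(\lambda_i)\,\dot u_i.$$

Since $\dot u_H=1$, the flow of this field, cut off near $\theta^*$, moves $\theta^*$. This proves the claim.

*Choosing the activation.* Condition (4) prescribes finitely many Taylor coefficients at finitely many points, so polynomial interpolation proves part 1.

For part 2, use disjoint sets of points for different $H$, with a closed discrete union. Entire functions can have prescribed finite jets on such a set, by Cartan's Theorem B. Their real parts give a single analytic activation.

For part 3, take disjoint discs in a bounded region, one for each $H$, and place the $H$ points in the corresponding disc. Cut off the polynomial pair $(\kappa,h)$ within that disc, leaving it unchanged near the points. Multiply it by a constant $\varepsilon_H>0$ that makes its $C^H$ norm at most $2^{-H}$. The sum over $H$ is smooth. Near each $\theta^*$, the constant only rescales the last three outputs, so the output-preserving fields are unchanged. ∎
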